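\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times, amsmath, amssymb, amsthm, enumitem}
\usepackage[numbers]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\n}{\mathsf{n}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\title{Sharp Limits of Out-of-Distribution Identification\\ under Talagrand's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far, in Wasserstein distance, an Out-of-Distribution (OOD) law must be from a Gaussian model for $m$ samples to reveal it, when the OOD law satisfies Talagrand's transport inequality. This is the assumption behind the power bounds of Caron, Hicks and Mavroudis. In dimension $d\ge5$ no test attains their rate $m^{-1/2}$, and the optimal rate has a phase transition in the constant of the inequality. For any fixed constant weaker than the Gaussian one, the rate is $m^{-2/d}$. At the Gaussian constant the curse of dimensionality disappears: the rate is $m^{-1/4-1/d}\sqrt{\log m}$ in $W_2$, and $m^{-1/4-1/d}$ in $W_p$ for $1<p<2$. We prove matching lower and upper bounds across the whole transition, and bounds that match up to logarithms when $d$ grows. We also show that the quadratic Wasserstein test itself misses the faster rate.
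\end{abstract}

\section{Introduction}

A deployed model should be able to flag a batch of inputs that does not come from its training distribution. No detector can do this for every shift \citep{zhang}, so a guarantee has to say which shifts are identifiable. Caron, Hicks and Mavroudis \citep{caron} measure the shift between the model $P$ and the OOD law $Q$ by the Wasserstein distance. Their Theorem 3.1 asserts that a batch of size $m$ suffices whenever $m^{1/2}W_p(P,Q)\to\infty$. Its proof presupposes that empirical measures converge at rate $m^{-1/2}$, which fails for densities in higher dimensions. Their quantitative bounds (Theorems 3.2 and 3.4) use the concentration inequality of \citep{bolley}, and so require that $Q$ satisfy Talagrand's inequality $T_p(\phi)$. We ask what this assumption can deliver when every test is allowed.

Minimax Wasserstein testing is well understood without such an assumption. Following \citep{doba, deng}, Lee, Kim and Park \citep{lee} obtained the sharp $W_p$ separation rate on $[0,1]^d$ for $d\neq4p$, and extended it, up to logarithms, to laws with exponential tails. In high dimension this rate is $m^{-2/d}$. The test based on the empirical Wasserstein distance is consistent against fixed alternatives \citep{hallin}, and on the line it has a transition at $m^{-1/2}$ along displacement interpolations \citep{hur}. A separate literature shows that a law whose variances nearly equal its Poincar\'e constant is nearly Gaussian \citep{chenlou, cfp}. To our knowledge, the dependence of the testing rate on the constant in a transport inequality has not been determined.

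In this work we determine it for a Gaussian model. In the bounds of \citep{caron}, $\phi$ appears as a constant factor in a tail estimate. We find that it governs the exponent of the optimal rate, which rises from $2/d$ to $1/4+1/d$ as $\phi$ approaches the model's own constant. The main new tool, needed for the lower bound, is a perturbation theorem: an oscillating change of the Gaussian density of amplitude $A$ changes its Talagrand constant by only $O(A^2)$.

\section{Problem Framework}

The In-Distribution (ID) law is $\gamma=\mathcal N(0,I_d)$, as for the latent variables of a factor model or a normalizing flow. At test time we observe $X_1,\dots,X_m$, i.i.d.\ from an unknown law $Q$. For $p\in[1,2]$ and $\eta\in[0,1]$, let $\mathcal Q_p(\eta)$ be the set of laws on $\R^d$ with finite $p$-th moment such that
\begin{equation}\label{eq:T}
W_p(\nu,Q)^2\le 2(1+\eta)\,\KL(\nu\|Q)\qquad\text{for every law }\nu .
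\end{equation}
This is $T_p(\phi)$ with $\phi=1/(1+\eta)$. We write $\kappa(Q)$ for the least constant such that $W_2(\nu,Q)^2\le2\kappa(Q)\KL(\nu\|Q)$ for all $\nu$. Since $\kappa(\gamma)=1$ \citep{talagrand}, the case $\eta=0$ says that the OOD law is at least as concentrated as the ID law. It includes, for example, all $1$-Lipschitz images of $\gamma$ and all restrictions of $\gamma$ to convex sets. The law $Q$ need not have a density.

\begin{problem}[Identifiability Radius]
Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. Find the infimum $\rho^*=\rho_p^*(m,d,\eta)$ of all $\rho>0$ for which some test, possibly randomized, has level at most $\alpha$ under $\gamma$ and power at least $1-\beta$ at every $Q\in\mathcal Q_p(\eta)$ with $W_p(Q,\gamma)\ge\rho$.
\end{problem}

\begin{remark}[Power Bounds]\label{rem:power}
Suppose a level-$\alpha$ test has power at least $1-\exp\{-c(\Delta-\lambda)^2\}$ whenever $Q\in\mathcal Q_p(\eta)$ and $m^{1/2}W_p(Q,\gamma)\ge\Delta\ge\lambda$. This is the form of \citep[Theorem 3.2]{caron}. Then $\lambda\ge m^{1/2}\rho^*-\sqrt{\log(1/\beta)/c}$, so $\rho^*$ limits every improvement of that theorem.
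\end{remark}

Below, $c$ and $C$ denote positive constants depending at most on $\alpha,\beta$. Further dependence is shown by subscripts. All results are expressed through an amplitude $a$ and a length scale $\ell$:
\begin{equation}\label{eq:al}
a=\big(\eta+(md)^{-1/2}\big)^{1/2},\qquad \ell=(ma^2)^{-2/d}.
\end{equation}

\section{An Optimal OOD Test}

Our test has two parts. The \emph{moment test} rejects when either of
\[
M_1=\frac1{m(m-1)}\sum_{i\ne j}X_i\cdot X_j,\qquad M_2=d-\frac1m\sum_i|X_i|^2
\]
exceeds a constant multiple of $\sqrt{d/m}$. The statistic $M_2$ gives a one-sided version of the typicality test of \citep{nalisnick}. The \emph{histogram test} adds a small amount of Gaussian noise to the batch and compares its cell counts with those of $\gamma$ on nested grids. Appendix \ref{app:upper} gives the details.

\subsection{Identifiability Radius and Test Power}

We start with the limit that applies to every test.

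\begin{theorem}[Non-Asymptotic Lower Bound]\label{thm:lower}
Let $d\ge5$, $m\ge2$, $\eta\in[0,1]$ and $p\in[1,2]$. With $D=\min\{d,\lceil\log(md)\rceil\}$,
\[
\rho^*\ge c\,D^{-3/2}\sqrt d\;a\ell .
\]
\end{theorem}

All proofs are in the appendix. For fixed $d\ge5$ the theorem gives $m^{1/2}\rho^*\ge c_d\,m^{1/4-1/d}\to\infty$. Hence the conclusion of \citep[Theorem 3.1]{caron} fails for every test, even if the alternatives satisfy Talagrand's inequality with the Gaussian constant. The next result shows that the bound is nearly attained.

\begin{theorem}[Non-Asymptotic Upper Bound]\label{thm:upper}
Let $d\ge5$, $m\ge2$, $\eta\in[0,1]$ and $p\in(1,2]$. Then
\[
\rho^*\le\frac{C}{p-1}\,\sqrt d\;a\,\min\Big\{1,\ \ell\sqrt{d+\log(2/a)}\Big\}.
\]
The first term in the minimum is achieved by the moment test alone.
\end{theorem}

If $d\ge\log(md)$, then $\ell\ge e^{-2}$. Thus, for fixed $p>1$, the two bounds differ by at most $O(\log^2(md))$, uniformly in $m$, $d$ and $\eta$. In particular, when $d\ge\log(md)$ the radius is $\sqrt{\eta d}+(d/m)^{1/4}$ up to logarithms, and two moments suffice to attain it. In fixed dimension we close the gap completely.

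\begin{theorem}[Exact Rate]\label{thm:exact}
Fix $d\ge5$ and $p\in(1,2]$. For all $m\ge2$ and $\eta\in[0,1]$, up to constants depending only on $d,p,\alpha,\beta$,
\[
\rho^*\asymp
\begin{cases}
a^{1-4/d}\,m^{-2/d}&\text{if }1<p<2,\\[2pt]
a^{1-4/d}\,m^{-2/d}\sqrt{\log(2/a)}&\text{if }p=2.
\end{cases}
\]
\end{theorem}

For fixed $\eta>0$ the rate is $m^{-2/d}$. For $\eta=m^{-t}$ with $0\le t\le1/2$, the exponent is $2/d+t(1/2-2/d)$. Once $\eta\le m^{-1/2}$ the rate stays at $m^{-1/4-1/d}$, with an unavoidable factor $\sqrt{\log m}$ when $p=2$.

\subsection{Origin of the Transition}

\emph{Q1: Why Does the Gaussian Constant Help?}
\smallskip

\noindent Inequality \eqref{eq:T} bounds the variance of each coordinate of $Q$ by $1+\eta$. If $Q$ passes the moment test, the average variance is at least $1-O(a^2)$. Linear functions are then almost extremal for the linearized form of \eqref{eq:T}, and this forces an approximate Gaussian integration by parts formula. For $p=2$ this step is due to \citep{chenlou, cfp}, and we extend it to $p>1$ without loss in $d$. By the semigroup argument of \citep{lnp}, smoothing $Q$ at scale $h$ then moves it by $O(\sqrt d\,ah)$, where the general bound is $O(\sqrt d\,h)$. Histograms detect a discrepancy of amplitude $a$ down to scale about $\ell$, which gives the rate $\sqrt d\,a\ell$.

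\medskip
\noindent\emph{Q2: Why Does It Not Help More?}
\smallskip

\noindent We hide random oscillations of amplitude $a$ at scale $\ell$, and then contract the law to restore \eqref{eq:T}. Only a contraction of relative size $O((md)^{-1/2})$ goes unnoticed, so the oscillations must raise $\kappa$ by $O(a^2)$ at most. The Holley--Stroock principle \citep{holley} gives only $O(a)$. The following theorem supplies the missing order. We write $\n_s$ for the density of $\mathcal N(0,sI)$.

\begin{theorem}[Second-Order Perturbation]\label{thm:pert}
There are universal constants $c_0,C>0$ with the following property. Let $\gamma$ be the standard Gaussian law on $\R^D$, for any $D\ge1$. Let $Q=(1+f)\gamma$ be a probability measure with $\|f\|_\infty\le A\le c_0$ and $\|f*\n_{1/8}\|_\infty\le\epsilon\le c_0$.
\begin{enumerate}[label=(\alph*)]
\item We have $\kappa(Q)\le1+C(A^2+\epsilon)$.
\item Suppose also that $f$ vanishes outside $[-R,R]^D$, where $R\ge1$, and that $f=\partial_1g$ weakly with $\|g\|_\infty\le b$. Then
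$\kappa(Q)\le1+C_D\big(\|f\|_{L^2(\gamma)}^2+b^2R^2+\epsilon\big)$.
\end{enumerate}
\end{theorem}

Part (b) allows larger oscillations in the Gaussian tails, which produce the logarithm in Theorem \ref{thm:exact}. The proof conditions on a noisy observation of the sample, in the spirit of the two-scale proofs of logarithmic Sobolev inequalities in \citep{govw, bb}.

\section{Examples}

\subsection{A Contracted Gaussian}

The test of \citep{caron, hallin} rejects for large values of $W_p(\gamma,\hat Q_m)$, where $\hat Q_m$ is the empirical measure. For $p=2$, no choice of critical value lets it reach the faster rate.

\begin{theorem}[Blind Spot of the Wasserstein Test]\label{thm:plugin}
Let $Q=\mathcal N(0,\tau^2I_d)$ with $\tau=1-\frac12m^{-2/d}$. Then $Q\in\mathcal Q_2(0)$ and $W_2(Q,\gamma)=\frac12\sqrt d\,m^{-2/d}$. Every level-$\alpha$ test of the form $\mathbb I[W_2(\gamma,\hat Q_m)>\lambda]$ has power at most $\alpha+\exp\{-d\,m^{1-4/d}/16\}$ at $Q$.
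\end{theorem}

For fixed $d\ge5$ and $\eta=0$, this test therefore loses a factor of at least $m^{1/4-1/d}/\sqrt{\log m}$, up to constants.

\subsection{One Sample Versus Two}

The condition $m\ge2$ is necessary. Every point mass $\delta_x$ lies in $\mathcal Q_p(0)$ and has $W_p(\delta_x,\gamma)\ge c\sqrt d$. When $m=1$, the power of a test averaged over $x\sim\gamma$ equals its level, as in the averaging argument of \citep{zhang}. Hence $\rho^*\ge c\sqrt d$. With $\eta=0$ and $p>1$, Theorem \ref{thm:upper} shows that a second sample lowers the radius to $O(d^{1/4})$.

\section{Conclusion}

For a Gaussian model in dimension $d\ge5$, Talagrand's inequality cannot justify the rate $m^{-1/2}$. It does remove the curse of dimensionality when its constant is close to that of the model, and Theorem \ref{thm:exact} gives the exact rate throughout. We have not treated $d\le4$ or non-Gaussian models. For $p=1$ we prove only the lower bound, and for growing $d$ a logarithmic gap remains.

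\appendix

\section{Proofs of Theorems}

We prove the theorems in the order stated. The proof of Theorem \ref{thm:pert} does not depend on the others. The published results we use are listed as (F1)--(F5) in Appendix \ref{app:facts}. For $d\ge5$ and $m\ge2$, definition \eqref{eq:al} gives
\begin{equation}\label{eq:range}
(md)^{-1}\le a^4\le2,\qquad \ell\le d^{1/d}\le3/2,\qquad \ell\le(da^2)^{2/d}\le2a^{4/d}.
\end{equation}

\subsection{The Lower Bound}

The first lemma shows that a small excess in $\kappa$ can be removed unnoticed.

\begin{lemma}\label{lem:rescale}
There is $c_1=c_1(\alpha,\beta)\in(0,1]$ with the following property. Let $(Q_\sigma)$ be a finite family of laws on $\R^d$ with $\kappa(Q_\sigma)\le1+c_1a^2$ and $W_p(Q_\sigma,\gamma)\ge\rho$. Suppose the average of the laws $Q_\sigma^{\otimes m}$ has $\chi^2$-divergence at most $c_1$ from $\gamma^{\otimes m}$. Then $\rho^*\ge c\rho$.
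\end{lemma}

\begin{proof}
Dilate each law by $\tau=(1+c_1(md)^{-1/2})^{-1/2}$. Since $\tau^2(1+c_1a^2)\le1+\eta$, the dilated laws lie in $\mathcal Q_2(\eta)\subset\mathcal Q_p(\eta)$. Their distance from $\gamma$ is at least $\tau\rho-(1-\tau)\sqrt d\ge\rho/2-m^{-1/2}$.

The average of their $m$-fold products is within $\sqrt{c_1}$ of $\mathcal N(0,\tau^2I)^{\otimes m}$ in total variation. The relative entropy of the latter with respect to $\gamma^{\otimes m}$ is $\frac{md}2(\tau^2-1-\log\tau^2)\le Cc_1^2$. For small $c_1$, Pinsker's inequality shows that the average is at total variation distance less than $1-\alpha-\beta$ from $\gamma^{\otimes m}$. Hence $\rho^*\ge\rho/2-m^{-1/2}$.

Translates of $\gamma$ lie in $\mathcal Q_p(0)$, so Pinsker's inequality also gives $\rho^*\ge cm^{-1/2}$. The two bounds together prove the claim.
\end{proof}

\paragraph{The alternatives.} We use the random sign method \citep{ingster} on $\R^D$, $D\ge2$. Let $\psi(t)$ be the sign at $2t-1$ of the degree-$D$ Chebyshev polynomial of the second kind. It is classical that $\psi$ has $D$ sign changes on $[0,1]$ and is orthogonal there to all polynomials of degree less than $D$.

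Fix $h\in(0,1]$. For $z\in\mathbb Z^D$ with $z_2\ge0$, let $E_z=h(z+[0,1)^D)$, and let $E_z'$ be its mirror image in $\{x_2=0\}$. Given amplitudes $0\le A_z\le A<1$, finitely many of them nonzero, and signs $\sigma_z$, set
\[
f_\sigma(x)=\sum_z\sigma_zA_z\,\psi(x_1/h-z_1)\big(\mathbf 1_{E_z}(x)-\mathbf 1_{E_z'}(x)\big),\qquad \omega_z=2A_z^2\gamma(E_z).
\]
This function is odd in $x_2$ almost everywhere, so $(1+f_\sigma)\gamma$ is a probability measure. We record three properties.

\emph{Oscillation.} We have
\begin{equation}\label{eq:osc}
\|f_\sigma*\n_{1/8}\|_\infty\le A(3h)^D,\qquad f_\sigma=\partial_1g\ \text{ with }\ \|g\|_\infty\le Ah.
\end{equation}
The second claim follows from $\int\psi=0$. For the first, convolve in $x_1$ alone, since convolving in the other variables cannot increase the supremum. On each grid interval, subtract from the kernel its Taylor polynomial of degree $D-1$. The remainders have total $L^1$ norm at most $h^D\|\n_{1/8}^{(D)}\|_{L^1(\R)}/D!$. The norm formula for Hermite polynomials gives $\|\n_{1/8}^{(D)}\|_{L^1(\R)}\le8^{D/2}\sqrt{D!}$.

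\emph{Indistinguishability.} Take a product of $L$ laws $(1+f_\sigma)\gamma$, with all signs independent and uniform, and draw $m$ samples from it. Since $\int f_\sigma f_{\sigma'}d\gamma=\sum_z\omega_z\sigma_z\sigma_z'$, the divergence of the resulting mixture from the Gaussian satisfies
\begin{equation}\label{eq:chi}
1+\chi^2=\Big[\E\Big(1+\sum_z\omega_z\sigma_z\sigma'_z\Big)^m\Big]^L\le\exp\Big\{\frac{Lm^2}2\sum_z\omega_z^2\Big\}.
\end{equation}

\emph{Separation.} The function $f_\sigma$ is locally constant outside $2D$ families of parallel hyperplanes, each family having spacing $h$. Let $\zeta(x)$ be the distance to their union, and let $\varphi_\sigma=f_\sigma\zeta$. Then
\begin{equation}\label{eq:sep}
|\varphi_\sigma(x)-\varphi_\sigma(y)|\le\big(|f_\sigma(x)|+|f_\sigma(y)|\big)|x-y|,\qquad \int\varphi_\sigma f_\sigma\,d\gamma=\int f_\sigma^2\zeta\,d\gamma .
\end{equation}
Indeed, if the segment $[x,y]$ meets one of the hyperplanes, then $\zeta(x),\zeta(y)\le|x-y|$. Otherwise $f_\sigma(x)=f_\sigma(y)$. The $t$-neighbourhood of one family has Gaussian measure at most $3t/h$, so $\zeta\ge h/(12D)$ on a set of measure at least $1/2$.

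\begin{proof}[Proof of Theorem \ref{thm:lower}]
Take $D$ as in the statement, $L=\lfloor d/D\rfloor$, $h=\ell/100$ and $A=c_2a$, with $c_2$ small. Put $A_z=A$ on finitely many pairs of cubes of total Gaussian measure at least $3/4$, and $A_z=0$ elsewhere. Let $Q_\sigma$ be the product of $L$ such blocks and of $d-LD$ standard Gaussian coordinates. We claim that
\[
(3h)^D\le(md)^{-1}\le a,\qquad d\,m^2a^4h^D\le1 .
\]
If $D=d$, this follows from $\ell^d=(m^2a^4)^{-1}\le d/m$. Otherwise \eqref{eq:range} gives $3h\le e^{-3}$, so $(3h)^D\le(md)^{-3}$, which suffices.

By \eqref{eq:osc}, Theorem \ref{thm:pert}(a) and (F1), $\kappa(Q_\sigma)\le1+Cc_2a^2$. We also have $\sum_z\omega_z^2\le A^4h^D$, so \eqref{eq:chi} gives $\chi^2\le e^{c_2^4/2}-1$. Fix $c_2$ small enough for Lemma \ref{lem:rescale}.

By \eqref{eq:sep}, the sum of the functions $\varphi_\sigma$ over the blocks is $2A\sqrt L$-Lipschitz. Its means under $Q_\sigma$ and $\gamma$ differ by at least $cLA^2h/D$. Thus
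\[
W_p(Q_\sigma,\gamma)\ge W_1(Q_\sigma,\gamma)\ge c\sqrt L\,Ah/D\ge cD^{-3/2}\sqrt d\,a\ell,
\]
and Lemma \ref{lem:rescale} completes the proof.
\end{proof}

\subsection{The Upper Bound}\label{app:upper}

Let $q=p/(p-1)\in[2,\infty)$. Matrices carry the Hilbert--Schmidt norm, and $C_b^2$ denotes bounded functions with bounded continuous first and second derivatives. For a vector field $v$, put $\mathcal Av=x\cdot v-\dv v$. We say that a law $\nu$ with finite $p$-th moment has \emph{Stein bound $(S_0,S_1)$} if
\[
\Big|\int\mathcal Av\,d\nu\Big|\le S_0\|v\|_{L^q(\nu)}+S_1\|\nabla v\|_{L^q(\nu)}\qquad\text{for all }v\in C_b^2(\R^d;\R^d).
\]

\begin{lemma}\label{lem:stein}
Let $Q\in\mathcal Q_p(\eta)$ have mean $\mu$ and covariance $\Sigma$, and put $\Gamma=(1+\eta)d-\tr\Sigma$. Then $\Gamma\ge0$, and $Q$ has Stein bound $\big(|\mu|,\ \eta\sqrt d+(q-1)\sqrt{2\Gamma}\big)$.
\end{lemma}

\begin{proof}
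All norms are taken with respect to $Q$. We first linearize \eqref{eq:T}. Let $g\in C_b^2$ have mean zero, and let $(X,Y_t)$ be an optimal coupling of $Q$ and $(1+tg)Q$. As $t\downarrow0$, \eqref{eq:T} gives $(\E|X-Y_t|^p)^{1/p}\le t\sqrt{(1+\eta)\Var g}+o(t)$. Also
\[
t\Var g=\E[g(Y_t)-g(X)]\le\E\Big[|X-Y_t|\big(|\nabla g(X)|+C_g\min\{|X-Y_t|,1\}\big)\Big].
\]
The minimum tends to zero in $L^q$. H\"older's inequality therefore yields
\begin{equation}\label{eq:poinc}
\Var g\le(1+\eta)\|\nabla g\|_q^2 .
\end{equation}
Using $k\tanh(g/k)$ with $k\to\infty$, this extends to unbounded $g$ with bounded first and second derivatives.

For a random vector $Y$, H\"older's inequality bounds the second derivative of $t\mapsto\|\theta+tY\|_q^2$ by $2(q-1)\|Y\|_q^2$. So, for a constant vector $\theta$,
\[
\|\theta+tY\|_q^2\le|\theta|^2+2t\,\theta\cdot\E Y+(q-1)t^2\|Y\|_q^2 .
\]
Apply this and \eqref{eq:poinc} to $g(x)=\theta\cdot(x+tv(x))$, with $Y=(\nabla v)^\top\theta$, and average over $\theta\sim\gamma$. For a fixed matrix $B$, Minkowski's inequality gives $(\E_\theta|B\theta|^q)^{2/q}\le(q-1)|B|^2$. By Jensen's inequality, $\E_\theta\|Y\|_q^2\le(q-1)\|\nabla v\|_q^2$. We obtain, for every real $t$,
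\[
2t\int\big[(x-\mu)\cdot v-(1+\eta)\dv v\big]dQ\le\Gamma+2(q-1)^2t^2\|\nabla v\|_q^2 .
\]
Hence $\Gamma\ge0$, and the integral is at most $(q-1)\sqrt{2\Gamma}\|\nabla v\|_q$ in absolute value. To conclude, use $|\mu\cdot v|\le|\mu||v|$ and $|\dv v|\le\sqrt d\,|\nabla v|$.
\end{proof}

The next lemma is a dual form of the estimates in \citep{lnp}. Write $I_p(\nu)=\|\nabla\log(d\nu/d\gamma)\|_{L^p(\nu)}$.

\begin{lemma}\label{lem:ou}
Let $Q$ have Stein bound $(S_0,S_1)$, and put $S=S_0+S_1$. For $h\in(0,1)$, let $\nu$ be the law of $\sqrt{1-h^2}X+hZ$, where $X\sim Q$ and $Z\sim\gamma$ are independent. Then
\[
W_p(Q,\nu)\le Sh,\qquad I_p(\nu)\le S/h,\qquad W_p(Q,\gamma)\le S.
\]
\end{lemma}

\begin{proof}
Let $h_t=\sqrt{1-e^{-2t}}$ and $P_tv(x)=\E v(e^{-t}x+h_tZ)$, and let $\nu_t$ be the law of $e^{-t}X+h_tZ$. For $v\in C_c^\infty$, Gaussian integration by parts gives
\[
P_t\mathcal Av=e^{-t}\mathcal AP_tv,\qquad \nabla P_tv=e^{-t}h_t^{-1}\E[v(e^{-t}x+h_tZ)Z^\top].
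\]
By Bessel's inequality, $|\nabla P_tv|\le e^{-t}h_t^{-1}(P_t|v|^2)^{1/2}$. Since $q\ge2$, the Stein bound and Jensen's inequality give
\[
\Big|\int\mathcal Av\,d\nu_t\Big|\le\big(e^{-t}S_0+e^{-2t}h_t^{-1}S_1\big)\|v\|_{L^q(\nu_t)} .
\]
The integral equals $\int v\cdot\nabla\log(d\nu_t/d\gamma)\,d\nu_t$, so duality bounds $I_p$. Moreover $\frac d{dt}\int\varphi\,d\nu_t=-\int\mathcal A\nabla\varphi\,d\nu_t$. Thus (F3) gives $W_p(Q,\nu_t)\le(1-e^{-t})S_0+h_tS_1\le Sh_t$. Let $t\to\infty$ for the last claim.
\end{proof}

We write $\nu_E$ for $\nu$ conditioned on $E$, and $H(\nu,\nu')^2=\int(\sqrt{d\nu}-\sqrt{d\nu'})^2$.

\begin{lemma}\label{lem:cube}
Let $E\subset\R^d$ be an axis-parallel cube of side $l$, and let $\nu=g\gamma_E$ be a probability measure.
\begin{enumerate}[label=(\roman*)]
\item If $g$ is positive and $C^1$ on the closure of $E$, then $W_p(\nu,\gamma_E)\le Cl^2\|\nabla\log g\|_{L^p(\nu)}$.
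\item For any $g$, $W_2(\nu,\gamma_E)\le C\sqrt d\,l\,H(\nu,\gamma_E)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $F$ be the distribution function of a coordinate of $\gamma_E$. Concavity of $\log F$ gives $F'\ge F\log(1/F)/l$. The Gaussian distribution function satisfies $\Phi'\le C\Phi\log(1/\Phi)$ where $\Phi\le1/2$. The same bounds hold for the upper tails, so $F^{-1}\circ\Phi$ is $Cl$-Lipschitz. Thus $\gamma_E$ is the image of $\gamma$ under a smooth $Cl$-Lipschitz bijection $T$ onto the interior of $E$. In particular $\kappa(\gamma_E)\le Cl^2$.

For (i), let $\tilde\nu=(g\circ T)\gamma$. Integration by parts shows that it has Stein bound $(I_p(\tilde\nu),0)$. Lemma \ref{lem:ou} gives $W_p(\tilde\nu,\gamma)\le I_p(\tilde\nu)\le Cl\|\nabla\log g\|_{L^p(\nu)}$. Now push forward by $T$.

For (ii), let $u=\int(g-2)_+d\gamma_E\le CH^2$, and let $\nu'=(\min\{g,2\}+u)\gamma_E$. This probability measure is within $u$ of $\nu$ in total variation, so $W_2(\nu,\nu')^2\le dl^2u$. Also
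\[
\KL(\nu'\|\gamma_E)\le\chi^2(\nu'\|\gamma_E)\le\int(\min\{g,2\}-1)^2d\gamma_E\le CH^2 .
\]
Hence $W_2(\nu',\gamma_E)\le ClH$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
We construct a test of level $\alpha$, and bound $W_p(Q,\gamma)$ for every $Q\in\mathcal Q_p(\eta)$ at which its power is below $1-\beta$. The test rejects if any of its components does, so each component also has power below $1-\beta$ at such a $Q$.

\emph{Step 1: the moment test.} By (F1), $\Sigma\preceq2I$ and $|X|-\E|X|$ has bounded fourth moment. Hence $\Var|X|^2\le C(d+|\mu|^2)$. The statistics $M_1$ and $M_2$ have means $|\mu|^2$ and $d-\E|X|^2$. Since
\[
\Var M_1=\frac{4\mu^\top\Sigma\mu}{m}+\frac{2\tr\Sigma^2}{m(m-1)},
\]
both have variance at most $C(d+|\mu|^2)/m$.

Reject if $\max\{M_1,M_2\}>\lambda=K\sqrt{d/m}$. For a large constant $K$, Chebyshev's inequality gives level at most $\alpha/2$. If the larger mean $\vartheta$ exceeds $2\lambda$, the test accepts with probability at most $C(d+\vartheta)/(m\vartheta^2)\le C/K\le\beta$. Our $Q$ therefore has $|\mu|^2\le2\lambda$ and $\Gamma\le\eta d+4\lambda\le Cda^2$. By Lemma \ref{lem:stein}, it has a Stein bound with
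\begin{equation}\label{eq:S}
S=S_0+S_1\le C\sqrt d\,a/(p-1).
\end{equation}
Lemma \ref{lem:ou} gives $W_p(Q,\gamma)\le S$, which is the first bound of the theorem.

\emph{Step 2: the histogram test.} We test on several grids as in \citep{doba, deng}, with unequal error budgets as in \citep{lee}. Let $r^2=K'(d+\log(2/a))$, where $K'$ is a large constant. If $r\ell>1/4$, Step 1 already proves the theorem. Otherwise let $J$ be the largest integer with $2^{J+1}\le1/\ell$, and put $h=r2^{-J}<4r\ell\le1$. Replace each observation $X$ by $\sqrt{1-h^2}X+hZ$, with fresh Gaussian noise. Call the resulting law $\nu$. Under the null it is $\gamma$.

For $0\le j\le J$, let $\mathcal G_j$ be the partition of $\R^d$ into the cubes $r2^{-j}(z+[0,1)^d)$, $z\in\mathbb Z^d$. Throughout, $k=J-j$. For $i\ge0$ let $B_i=[-2^ir,2^ir)^d$, and define the shells $\Omega_0=B_0$ and $\Omega_i=B_i\setminus B_{i-1}$.

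For each $(i,j)$, run the test (F5) on the partition formed by $B_i^c$ and the $2^{(i+j+1)d}$ cubes of $\mathcal G_j$ in $B_i$. Use error probability $2^{-i-k}\min\{\alpha,\beta\}/8$. The total level of these tests is at most $\alpha/2$. Set
\[
H_{ij}^2=\sum_{E\in\mathcal G_j,\ E\subset\Omega_i}\big(\sqrt{\nu(E)}-\sqrt{\gamma(E)}\big)^2,\qquad \pi_i=\nu(\Omega_i)+\gamma(\Omega_i).
\]
Each test has power below $1-\beta$, and $2^{(J+1)d/2}\le ma^2$. Therefore
\begin{equation}\label{eq:H1}
H_{ij}^2\le C(1+i+k)\frac{2^{(i+j+1)d/2}}m\le C(1+i+k)\,2^{(i-k)d/2}a^2 .
\end{equation}
For $K'$ large we have $|\mu|\le r/4$. The coordinates of $\nu$ are sub-Gaussian by (F1), so
\begin{equation}\label{eq:H2}
H_{ij}^2\le\pi_i\le4d\exp\{-4^ir^2/64\}\qquad(i\ge1).
\end{equation}

\emph{Step 3: transport across scales.} Let $\nu^{(j)}=\sum_{E\in\mathcal G_j}\nu(E)\gamma_E$. Applying Lemma \ref{lem:cube}(i) in each cube of $\mathcal G_J$ gives $W_p(\nu,\nu^{(J)})\le Ch^2I_p(\nu)$. With Lemma \ref{lem:ou}, this yields
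\begin{equation}\label{eq:fine}
W_p(Q,\nu^{(J)})\le CSh .
\end{equation}

For $j\ge1$, the laws $\nu^{(j)}$ and $\nu^{(j-1)}$ give the same mass to each $E\in\mathcal G_{j-1}$. Nonzero vectors satisfy $|x|\,\big|x/|x|-y/|y|\big|\le2|x-y|$. Applied to the square roots of the masses of the subcubes of $E$, this gives
\[
\sum_{E\in\mathcal G_{j-1},\ E\subset\Omega_i}\nu(E)\,H(\nu^{(j)}_E,\gamma_E)^2\le4H_{ij}^2 .
\]
Lemma \ref{lem:cube}(ii) in each cube and H\"older's inequality in each shell now show that
\begin{equation}\label{eq:mid}
W_p(\nu^{(j)},\nu^{(j-1)})\le C\sqrt d\,h\,2^k\sum_{i\ge0}\pi_i^{1/p-1/2}H_{ij}.
\end{equation}

For the coarsest grid, use the inequality
\[
x\log(x/y)-x+y\le C(1+\log(1/y))(\sqrt x-\sqrt y)^2\qquad(0\le x\le1,\ 0<y\le1).
\]
A cube $E\in\mathcal G_0$ in $\Omega_i$ has $\log(1/\gamma(E))\le Cd4^ir^2$. Talagrand's inequality for $\gamma$ gives
\begin{equation}\label{eq:top}
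W_p(\nu^{(0)},\gamma)\le\sqrt{2\KL(\nu^{(0)}\|\gamma)}\le C\sqrt d\,r\sum_{i\ge0}2^iH_{i0}.
\end{equation}

\emph{Step 4: summation.} For $K'$ large, \eqref{eq:H2} gives $H_{ij}\le a2^{-10id}$ when $i\ge1$. Take the geometric mean of this bound and the one from \eqref{eq:H1}, with weights $1/10$ and $9/10$. Since $d\ge5$,
\[
H_{ij}\le Ca\sqrt{1+i+k}\;2^{-2i}\,2^{-9k/8}.
\]
For $i=0$ this follows from \eqref{eq:H1} alone. Recall that $r=h2^J$ and $\pi_i\le2$. The sum of \eqref{eq:top} and of \eqref{eq:mid} over $j$ is then at most $C\sqrt d\,ah$. With \eqref{eq:S} and \eqref{eq:fine}, we obtain $W_p(Q,\gamma)\le C\sqrt d\,a\,r\ell/(p-1)$.
\end{proof}

\subsection{The Exact Rate}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
In this proof constants may depend on $d$ and $p$. Note that $a\ell=a^{1-4/d}m^{-2/d}$. Theorem \ref{thm:lower} gives the lower bound for $p<2$, and Theorem \ref{thm:upper} gives the upper bound for $p=2$. Two bounds remain.

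\emph{Upper bound for $p<2$.} Repeat Steps 1--3 above with $r^2=K'd$. If $r\ell>1/4$, Step 1 again suffices. Otherwise \eqref{eq:H1}--\eqref{eq:top} hold unchanged. Since $1/p-1/2>0$, bounds \eqref{eq:H1} and \eqref{eq:H2} give
\[
\sum_i\pi_i^{1/p-1/2}H_{ij}\le Ca\sqrt{1+k}\,2^{-kd/4}.
\]
So \eqref{eq:fine} and the terms \eqref{eq:mid} sum to at most $Cah\le Ca\ell$. As $J\le C\log m$, the first inequality of \eqref{eq:H1} gives $H_{i0}\le C2^{id}\sqrt{(\log m)/m}$. Take the geometric mean of this bound and the one from \eqref{eq:H2}, with weights $0.95$ and $0.05$. Then \eqref{eq:top} is at most
\[
C\big((\log m)/m\big)^{0.475}\le Cm^{-1/4-1/d}\le Ca\ell .
\]

\emph{Lower bound for $p=2$.} By Theorem \ref{thm:lower}, we may assume that $a$ is below any fixed positive constant. The symbols $o(\cdot)$ below refer to $a\to0$, and are uniform in $m$ by \eqref{eq:range}. Use one block, with $D=d$ and
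\[
R=\tfrac2d\sqrt{\log(1/a)}\ge1,\qquad h=R\ell .
\]
Then $hR=o(1)$. The number $N$ of indices $z$ with $E_z\subset[-R,R]^d$ is at least $\ell^{-d}/2=m^2a^4/2$. For these indices choose $A_z$ so that $\omega_z=c_2^2a^2/N$, with $c_2\le1$ small. Set $A_z=0$ otherwise. Then $\|f_\sigma\|_{L^2(\gamma)}=c_2a$, and \eqref{eq:chi} gives $\chi^2\le e^{c_2^4}-1$.

These cubes satisfy $\gamma(E_z)\ge ch^de^{-dR^2/2}=ch^da^{2/d}$, and $Nh^d\ge1/2$. Hence $A=\max_zA_z\le Ca^{1-1/d}=o(1)$. By \eqref{eq:osc} and $\ell\le2a^{4/d}$, Theorem \ref{thm:pert}(b) applies with
\[
bR\le AR^2\ell=o(a),\qquad \epsilon\le A(3R\ell)^d=o(a^2).
\]
So $Q_\sigma=(1+f_\sigma)\gamma$ has $\kappa(Q_\sigma)\le1+Cc_2^2a^2+o(a^2)$. Choosing first $c_2$ and then $a$ small, we can apply Lemma \ref{lem:rescale}.

Since $hR\le1$, the Gaussian density varies by a bounded factor on each cube used. Thus $\int f_\sigma^2\zeta\,d\gamma\ge ch\|f_\sigma\|^2_{L^2(\gamma)}$. Integrating \eqref{eq:sep} against an optimal coupling of $Q_\sigma$ and $\gamma$ gives
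\[
\int f_\sigma^2\zeta\,d\gamma\le\big(\|f_\sigma\|_{L^2(\gamma)}+\|f_\sigma\|_{L^2(Q_\sigma)}\big)W_2(Q_\sigma,\gamma)\le3\|f_\sigma\|_{L^2(\gamma)}W_2(Q_\sigma,\gamma).
\]
Therefore $W_2(Q_\sigma,\gamma)\ge cah\ge ca\ell\sqrt{\log(2/a)}$, and Lemma \ref{lem:rescale} completes the proof.
\end{proof}

\subsection{The Perturbation Theorem}

\begin{proof}[Proof of Theorem \ref{thm:pert}]
Put $s=1/4$ and take $c_0\le1/3$ small. Constants without a subscript are universal in this proof.

\emph{Step 1: conditioning.} Given $X$, draw $U\sim\mathcal N((1-s)X,s(1-s)I)$. Let $F=1+f*\n_s$. If $X\sim Q$, the law $Q_U$ of $U$ has density $F\n_{1-s}$, and the law of $X$ given $U=u$ is
\[
Q^u(dx)=F(u)^{-1}(1+f(x))\,\n_s(x-u)\,dx .
\]
Since $F-1=(f*\n_{1/8})*\n_{1/8}$, this function and its first two directional derivatives are bounded by $C\epsilon$. Hence $\|\nabla^2\log F\|_{\mathrm{op}}\le C\epsilon$.

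The laws $Q^u$ form an exponential family with sufficient statistic $x/s$ and log-partition function $|u|^2/(2s)+\log F(u)$. It follows that the mean map $M(u)=u+s\nabla\log F(u)$ is a $(1+C\epsilon)$-Lipschitz bijection of $\R^D$, and that
\[
\KL(Q^v\|Q^u)\ge(1-C\epsilon)|v-u|^2/(2s).
\]
The potential of $Q_U$ has bounded Hessian, at least $\frac{1-C\epsilon}{1-s}I$. Finally, $\kappa(Q^u)\le2s=1/2$ by (F2).

\emph{Step 2: a lower bound on entropy.} Fix $\nu$ with $\KL(\nu\|Q)<\infty$. From now on $X\sim\nu$. Let $\nu_U$ be the law of $U$, and let $\nu^u$ be the law of $X$ given $U=u$. Define $V=V(U)$ by requiring that $M(V)$ equal the mean of $\nu^U$. The function $\log(dQ^V/dQ^U)$ is affine, so it has the same mean under $\nu^U$ and $Q^V$. The chain rule then gives
\[
\KL(\nu\|Q)=\KL(\nu_U\|Q_U)+\E\,\KL(Q^V\|Q^U)+\mathcal K,\qquad \mathcal K=\E\,\KL(\nu^U\|Q^V).
\]
Couple $U$ optimally with $U'\sim Q_U$, and put
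\[
Y=U-U',\qquad \Delta=V-U',\qquad \xi=\frac{V-U}s-\frac{Y}{1-s}.
\]
Direct calculation shows that
\[
\Delta=\frac Y{1-s}+s\xi,\qquad \frac{|Y|^2}{1-s}+\frac{|V-U|^2}s=|\Delta|^2+s(1-s)|\xi|^2 .
\]
The law $\nu_U$ has a positive continuous density and finite second moment, so (F4) applies. Together with Step 1, it gives
\begin{equation}\label{eq:ent}
2\KL(\nu\|Q)\ge(1-C\epsilon)\E|\Delta|^2+2\mathcal K+c\mathcal R,\qquad \mathcal R=\E\big[|\xi|^2+\min\{|Y-\E Y|^2,1\}\big].
\end{equation}
It also gives $|\E Y|^2\le2\KL(\nu\|Q)$.

\emph{Step 3: an upper bound on transport.} Let $\bar Q^u$ be $Q^u$ translated by $-u$, and put $G(v,u)=W_2(\bar Q^v,\bar Q^u)$. The squared $W_2$ distance between two laws is the squared distance between their means plus the squared distance between the centred laws. Centring minimizes the distance over translations. Hence
\[
W_2(\nu^U,Q^{U'})^2\le|M(V)-M(U')|^2+\big(W_2(\nu^U,Q^V)+G(V,U')\big)^2 .
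\]
Take expectations, and use the convexity of $W_2^2$ and $\kappa(Q^V)\le1/2$. This yields
\begin{equation}\label{eq:trans}
W_2(\nu,Q)^2\le(1+C\epsilon)\E|\Delta|^2+2\mathcal K+2\,\E\,G(V,U')^2 .
\end{equation}

\emph{Step 4: proof of (a).} Fix $u$, a unit vector $e$ and $\varphi\in C_c^\infty$. Let $\varphi_0=\varphi-\int\varphi\,d\bar Q^u$. Differentiating in $u$ along $e$ gives
\begin{equation}\label{eq:speed}
\partial_e\int\varphi\,d\bar Q^u=-\frac1{F(u)}\int f(u+z)\big[\partial_e\varphi(z)\,\n_s(z)+\varphi_0(z)\,\partial_e\n_s(z)\big]dz .
\end{equation}
The density of $\bar Q^u$ with respect to $\n_s$ lies in $[1/2,2]$, so the corresponding $L^2$ norms are comparable. We write $\|\cdot\|$ for either. The Gaussian Poincar\'e inequality gives $\|\varphi_0\|\le C\|\nabla\varphi\|$.

Put $w=f^2*\n_s\le A^2$. By Cauchy--Schwarz, the two terms of \eqref{eq:speed} are bounded by $C\sqrt{w(u)}\|\nabla\varphi\|$ and $CA\|\nabla\varphi\|$. Applying (F3) along a segment gives $G(v,u)\le CA|v-u|$. Comparing \eqref{eq:trans} with \eqref{eq:ent} proves (a).

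\emph{Step 5: proof of (b).} Substitute $f=\partial_1g$ in the second term of \eqref{eq:speed} and integrate by parts. That term is then at most $Cb\|\nabla\varphi\|$. With $w^*(u)=\sup_{|u'-u|\le1/R}w(u')$, we obtain
\[
G(v,u)^2\le C(w^*(u)+b^2)|v-u|^2\qquad\text{if }|v-u|\le1/R .
\]
Next let $\varphi_1=\varphi-\int\varphi\,\n_s$. The same integration by parts gives
\[
\Big|\int\varphi\,d\bar Q^u-\int\varphi\,\n_s\Big|=\frac1{F(u)}\Big|\int f(u+z)\varphi_1(z)\n_s(z)\,dz\Big|\le Cb\|\nabla\varphi\| .
\]
By (F3) along the linear interpolation, every $\bar Q^u$ is within $Cb$ of $\mathcal N(0,sI)$ in $W_2$. Thus $G(v,u)\le Cb\le CbR|v-u|$ if $|v-u|>1/R$. Combining the two cases,
\[
G(V,U')^2\le Cb^2R^2|\Delta|^2+Cw^*(U')\min\{|\Delta|^2,1\}.
\]
The formula for $\Delta$ in Step 2 shows that
\[
\min\{|\Delta|^2,1\}\le C\big(|\E Y|^2+\min\{|Y-\E Y|^2,1\}+|\xi|^2\big).
\]
Since $w^*\le A^2$, we deduce
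\begin{equation}\label{eq:G}
\E\,G(V,U')^2\le Cb^2R^2\,\E|\Delta|^2+C\,\KL(\nu\|Q)\,\E w^*(U')+CA^2\mathcal R .
\end{equation}
It remains to bound $\E w^*(U')$. For $|u'-u|\le1/R$ we have $\n_s(x-u')\le\n_s(x-u)e^{|x-u|/(sR)}$. Also $F\le2$, and $\n_{1-s}(u)\n_s(x-u)=\n_1(x)\n_{s(1-s)}(u-(1-s)x)$. With $Z\sim\gamma$, it follows that
\[
\E w^*(U')\le2\int f(x)^2\,\E\exp\Big\{\frac{|sx+\sqrt{s(1-s)}Z|}{sR}\Big\}\,d\gamma(x)\le C_D\|f\|_{L^2(\gamma)}^2,
\]
because $|x|\le\sqrt DR$ on the support of $f$. Insert \eqref{eq:G} in \eqref{eq:trans}. For small $c_0$, the resulting multiple of $A^2\mathcal R$ is at most the term $c\mathcal R$ of \eqref{eq:ent}. Comparing the two inequalities proves (b).
\end{proof}

\subsection{The Wasserstein Test}

\begin{proof}[Proof of Theorem \ref{thm:plugin}]
We have $\kappa(Q)=\tau^2\le1$ and $W_2(Q,\gamma)=(1-\tau)\sqrt d$. Let $Z_1,\dots,Z_m$ be i.i.d.\ from $\gamma$, and put $\bar M=\frac1m\sum_i|Z_i|^2$. For $t>0$, let $T(t)$ be the squared $W_2$ distance from $\gamma$ to the empirical measure of the points $tZ_i$. Expanding the square gives $T(t)=d+t^2\bar M-2t\Lambda$, where the maximal correlation $\Lambda$ does not depend on $t$. Hence
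\[
T(\tau)-T(1)=(1-\tau)\big(d-\tau\bar M-T(1)\big).
\]
Any coupling of $\gamma$ with a law on $m$ points has mutual information at most $\log m$. The Gaussian rate--distortion bound \citep{cover} therefore gives $T(1)\ge d\,m^{-2/d}$ for every sample. Since $1-\tau^2\le m^{-2/d}$, we get $T(\tau)\le T(1)$ whenever $\bar M\ge\tau d$. The power is thus at most $\alpha+\mathbb P(\bar M<\tau d)$. To finish, apply $\mathbb P(\chi_n^2<(1-x)n)\le e^{-nx^2/4}$ with $n=md$ and $x=m^{-2/d}/2$.
\end{proof}

\section{Additional Information on Transport and Testing}\label{app:facts}

The proofs use the following known results.

\begin{enumerate}[label=(F\arabic*), leftmargin=6ex]
\item We have $\kappa(\gamma)=1$ and $\kappa(Q_1\otimes Q_2)\le\max\{\kappa(Q_1),\kappa(Q_2)\}$ \citep{talagrand}. An $L$-Lipschitz image of $Q$ has constant at most $L^2\kappa(Q)$. If $Q\in\mathcal Q_p(\eta)$ and $g$ is $1$-Lipschitz, then $\E_Q\,e^{t(g-\E_Qg)}\le e^{(1+\eta)t^2/2}$ for all real $t$ \citep{bg}.

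\item If $Q$ has density $g$ with respect to $\mathcal N(u,sI)$ and $\sup g\le2\inf g$, then $\kappa(Q)\le2s$. This combines the bounded perturbation principle \citep{holley} with the Otto--Villani theorem \citep{ov}.

\item Let $p\in(1,2]$ and $q=p/(p-1)$. Let $(\nu_t)_{t_0\le t\le t_1}$ be a weakly continuous curve of laws with finite $p$-th moments. Suppose that for each $\varphi\in C_c^\infty$ the map $t\mapsto\int\varphi\,d\nu_t$ is absolutely continuous, with derivative bounded in absolute value by $L(t)\|\nabla\varphi\|_{L^q(\nu_t)}$. Then $W_p(\nu_{t_0},\nu_{t_1})\le\int_{t_0}^{t_1}L(t)\,dt$. Indeed, by duality the curve solves a continuity equation whose velocity has $L^p(\nu_t)$ norm at most $L(t)$, and \citep[Theorem 8.3.1]{ags} applies.

\item Let $P$ have density $e^{-\Psi}$, where $\Psi$ is $C^2$ with bounded Hessian and $\nabla^2\Psi\succeq kI$ for some $k\ge1$. Let $P'$ have a positive continuous density and finite second moment. Let $Y$ be the displacement in the optimal quadratic coupling of $P$ and $P'$. Then, for a universal $c>0$,
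\[
\KL(P'\|P)\ge\tfrac k2\,\E|Y|^2+c\,\E\min\{|Y-\E Y|^2,1\}.
\]
This follows from formula (20) and Lemma 8 of \citep{ce}, the latter applied to the centred displacement, since the Cheeger constant of $P$ is bounded below.

\item For any known law $P$ on $N$ points and any $\delta\in(0,1/2)$, there is a test on $m$ samples with level at most $\delta$ and power at least $1-\delta$ at every $P'$ with $H(P',P)^2\ge C\sqrt N\log(1/\delta)/m$. This is \citep[Theorem 1]{dkw}, amplified by majority vote. If the threshold exceeds $2$, the test that never rejects qualifies.
\end{enumerate}

\end{document}
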